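\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Ecosystem Yields under Uncertainty:\\
a Square-Root Law for Lotka--Volterra Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisheries agencies are asked to account for species interactions and environmental variability. Yet their reference points are equilibria, and their harvest rules look at one stock at a time. We show that such rules, when tuned jointly, can be exactly optimal. We consider continuous-time Lotka--Volterra models with any number of species, perturbed growth rates and one unbounded harvesting effort per species. The interaction matrix is only assumed to be self-limiting, which excludes unbounded growth. The benefit is a weighted sum of the square roots of the catches.

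A rule making each effort proportional to the biomass of its own species maximizes the cumulated benefit plus a suitable logarithmic value of the final stocks, for every horizon and every environmental scenario. In trendless scenarios, such as Brownian ones, the best long-run benefit under perfect foresight equals the best equilibrium benefit in the mean environment. A proportional rule attains it, the species absent from that equilibrium being fished out. For food chains, competitive communities and some other classes, the rule attached to an efficient coexistence equilibrium preserves all species. For these classes the exponent one half is critical: under lasting noise, higher power means of the catches can exceed the efficient equilibrium yields, while lower ones cannot reach them if all species are conserved. We illustrate the results on the Peruvian hake--anchovy couple.
\end{abstract}

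\section{Introduction}

International agreements commit fishing nations both to the maximum sustainable yield (MSY, see \citealp{Clark}) and to an ecosystem approach. The first rests on the equilibrium of one stock. The second concerns many stocks, which interact and which the environment keeps away from equilibrium.

To bring the two together, \citet{EVY} introduced \emph{ecosystem viable yields} (EVY), in the framework of viability theory \citep{Aubin,BDG}. These are catch levels that an adaptive policy can maintain in a deterministic multispecies model without crossing biological safety levels. That work argues that yields must be designed for the ecosystem as a whole, and it leaves uncertainty for later. Robust viability kernels were afterwards computed numerically for two species \citep{RDL}. Two questions arise from this programme. How do the yields of a fluctuating ecosystem compare with its equilibrium yields? And how much must a policy know, about the other species and about the environment, to obtain them?

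Stochastic control has given partial answers. For one species and a benefit linear in the catch, the long-run optimum is a threshold policy \citep{HNUW,AH}. For strictly concave benefits and bounded effort, \citet{HNUW} characterize the optimal policy without finding its exact form, and they propose the multispecies problem for future research. For interacting species, there are verification theorems \citep{LO}, near-optimality results \citep{NY} and numerical schemes \citep{HTPY}. Closed forms are known for special pairings of growth and benefit functions for one stock \citep{Pindyck}, and for log-linear dynamics with logarithmic benefit \citep{LM,FM}. We know of no exact solution for Lotka--Volterra dynamics with a general interaction matrix.

We give such a solution when each species has its own unbounded effort, the interaction matrix is self-limiting, and the benefit is a weighted sum of square roots of catches. The optimal effort on a species is proportional to the biomass of that species alone. The slopes solve an algebraic system which involves the interaction matrix, but neither the growth rates nor the noise. With a suitable logarithmic value for the final stocks, this rule is optimal scenario by scenario (Theorem~\ref{th:identity}). Environmental forecasts are then worth nothing. This is an exact, multispecies counterpart of an observation made by simulation for one stock by \citet{WP}.

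Our main result is Theorem~\ref{th:main}. In every trendless scenario, the best long-run benefit over all harvest paths is the best equilibrium benefit in the mean environment, and an explicit policy attains it from every initial state. No stability of the ecosystem and no Markov property of the noise is assumed.

This optimum may sacrifice species, so we then turn to preservation. For three classes of ecosystems, a proportional rule keeps every species and reproduces equilibrium yields on average (Theorem~\ref{th:persist}). In these classes, the square root marks the boundary between the criteria for which fluctuations are a gain and those for which they are a loss (Theorem~\ref{th:critical}).

We borrow several ideas. Averaging the logarithms of biomasses goes back to Volterra (see \citealp{HS}). Writing a benefit as a constant minus a loss is usual in optimal growth \citep{Brock}. Our persistence argument uses the permanence criterion of \citet{Jansen}, whose stochastic counterparts are studied in \citep{HN}, and the diagonal stability of \citet{Goh}. For diagonally stable matrices and Brownian noise, coexistence and mean biomasses are known to be governed by the mean equilibrium \citep{RO}.

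Section~\ref{sec:yields} presents the model and the results. Section~\ref{sec:peru} applies them to the hake--anchovy couple, and Section~\ref{sec:conclusion} discusses their limits. Appendix~\ref{app:tools} gathers facts on self-limiting models and trendless scenarios, and Appendix~\ref{app:proofs} contains the proofs.

\section{Ecosystem yields under uncertainty}
\label{sec:yields}

We start from one species, then introduce the ecosystem model. We solve the harvesting problem first on a finite horizon and then in the long run. We finish with preservation, and with the role of the exponent one half.

\subsection{Two remarks on maximum sustainable yield}

For the logistic model $\dot x=x(r-ax-v)$, the MSY equals $r^2/(4a)$. It is obtained with biomass $r/(2a)$ and effort $r/2$. Hence the ratio of effort to biomass at MSY does not depend on the growth rate $r$, and the square root of the MSY is linear in $r$. We shall see that both facts have counterparts with many species and out of equilibrium.

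\subsection{Ecosystem model with environmental scenarios}

We write $|\cdot|$ for the maximum norm, $y\gg0$ when all coordinates of $y$ are positive, and $\av{\varphi}_T=\frac1T\int_0^T\varphi(t)\,dt$ for time averages.

There are $N$ species, with growth rates $r\in\RR^N$ and interaction matrix $A=(a_{ij})$. A \emph{scenario} is a function $Z:\RR_+\to\RR^N$, right-continuous with left limits, with $Z(0)=0$. It represents the cumulated perturbation of the growth rates. A \emph{path} consists of locally bounded biomasses $x(t)\gg0$ and locally integrable efforts $v(t)\ge0$ such that
\begin{equation}
\log x_i(t)=\log x_i(0)+\int_0^t\big(r+Ax(s)-v(s)\big)_i\,ds+Z_i(t),
\qquad t\ge0,\quad i=1,\dots,N.
\label{eq:model}
\end{equation}
The catches are $c_i=v_ix_i$. The efforts may depend on the whole scenario, so our upper bounds also apply to a manager with perfect foresight.

The It\^o model $dx_i=x_i(\mu+Ax-v)_i\,dt+x_i(\sigma\,dW)_i$, with $W$ a Brownian motion, is the case $Z=\sigma W$ and $r_i=\mu_i-\frac12(\sigma\sigma^\top)_{ii}$. The \emph{mean environment} is the scenario $Z=0$; note that it includes this It\^o correction.

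\begin{definition}
The matrix $A$ is \emph{self-limiting} if, for every nonzero $y\ge0$, there is an $i$ such that $y_i>0$ and $(Ay)_i<0$.
\end{definition}

These are the B-matrices of \citet{HS}, the standard condition for uniformly bounded dynamics whatever the growth rates. It holds if $a_{ii}<0$ and $a_{ij}\le0$ for $j>i$, as one sees by taking the smallest $i$ with $y_i>0$. It thus covers competitive communities and acyclic food webs of any size, with self-regulation however weak.

Let $\osc(Z,I)=\sup_{s,t\in I}|Z(t)-Z(s)|$.

\begin{definition}
A scenario $Z$ is \emph{trendless} if the following holds as the integer $T$ goes to infinity. For any families $\mathcal I_T$ of $o(T)$ non-overlapping subintervals of $[0,T]$ with integer endpoints,
\[
\sum_{I\in\mathcal I_T}\osc(Z,I)=o(T).
\]
\end{definition}

In words, perturbations average out over long periods. Bounded scenarios, such as seasonal ones, are trendless, and so are sums of trendless scenarios. Lemma~\ref{lem:ergodic} shows that processes with centered, stationary, ergodic increments and integrable oscillation are almost surely trendless. This includes Brownian motion with any covariance, centered L\'evy processes, and centered ergodic switching between finitely many regimes.

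The equilibrium catches and the set of \emph{equilibria} of the mean environment are
\[
C_i(x)=x_i\,(r+Ax)_i,\qquad \Eq=\{x\ge0\mid C(x)\ge0\}.
\]
Some species may be absent from an equilibrium. If $A$ is self-limiting, $\Eq$ is compact, because a limit direction $y$ at infinity would satisfy $y_i(Ay)_i\ge0$ for all $i$.

Finally, given weights $w\gg0$, the \emph{benefit} of the catches $c$ is
\[
U_w(c)=2\sum_{i=1}^Nw_i\sqrt{c_i}\,.
\]
We call $\av{\sqrt{c_i}}_T^{\,2}$ the \emph{root-mean yield} of species $i$. It lies between the smallest catch, which is the concern of the EVY, and the average catch.

\subsection{A harvest rule which is optimal in every scenario}

Consider the system
\begin{equation}
-\lambda_i\,(A^\top\lambda)_i=w_i^2,\qquad i=1,\dots,N,\qquad\lambda\gg0,
\label{eq:scaling}
\end{equation}
and the \emph{proportional rule}
\begin{equation}
v_i(t)=\kappa_i\,x_i(t).
\label{eq:rule}
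\end{equation}

\begin{theorem}
\label{th:identity}
Let $\lambda$ solve~\eqref{eq:scaling}, and put $\kappa_i=w_i^2/\lambda_i^2$. For every $r$, every scenario, every path and every $T$,
\begin{equation}
\int_0^TU_w(c)\,dt+\sum_i\lambda_i\log\frac{x_i(T)}{x_i(0)}
=\lambda\cdot\big(rT+Z(T)\big)-\sum_i\lambda_i\int_0^T\big(\sqrt{v_i}-\sqrt{\kappa_ix_i}\big)^2dt.
\label{eq:identity}
\end{equation}
If $A$ is self-limiting, then \eqref{eq:scaling} has a solution for every $w\gg0$, and the rule~\eqref{eq:rule} generates exactly one path from each initial state. Among the paths from that state, it maximizes the left-hand side of~\eqref{eq:identity}, for every horizon and in every scenario.
\end{theorem}

Thus a manager who knows the future can obtain a larger cumulated benefit than the rule only by leaving a smaller value of $\prod_ix_i(T)^{\lambda_i}$. Nothing is assumed here on the scenario, which may contain trends or regime shifts. The slopes $\kappa_i$ are computed from the whole matrix $A$. Once they are fixed, each fleet only needs to observe its own stock.

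\subsection{Long-run yields and equilibrium yields}

We now drop the value of the final stocks. Identity~\eqref{eq:identity} then no longer bounds the benefit, since the logarithms may go to $-\infty$. A path may remove a predator, let it return much later, and move in this way among subcommunities for ever. The next theorem shows that no such path does better than the best equilibrium.

\begin{theorem}
\label{th:main}
Let $A$ be self-limiting and $w\gg0$. Let $x^\star$ attain
\[
U^\star=\max_{x\in\Eq}U_w\big(C(x)\big).
\]
In every trendless scenario, the following holds.
\begin{enumerate}
\item Every path satisfies $\limsup_{T\to\infty}\av{U_w(c)}_T\le U^\star$.
\item Harvest each species with $x_i^\star>0$ by the rule~\eqref{eq:rule}, with $\kappa_i=(r+Ax^\star)_i/x_i^\star$. Apply to each other species $j$ a constant effort $v_j\ge0$ with $v_j>\max_{x\in\Eq}(r+Ax)_j$. From every initial state, this policy generates a path with $\lim_{T\to\infty}\av{U_w(c)}_T=U^\star$.
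\end{enumerate}
\end{theorem}

In particular, this solves the $N$-dimensional ergodic control problem for the It\^o model, almost surely and for any covariance. At fixed $r$, neither the value nor the policy depends on the law of the noise.

\subsection{Preservation and production guarantees}

The policy of Theorem~\ref{th:main} eliminates the species absent from $x^\star$. We now require that all species be kept.

\begin{definition}
A path is \emph{conserving} if $\liminf_{T\to\infty}\frac1T\log x_i(T)\ge0$ for all $i$. An equilibrium $x^\star$ is \emph{positive} if $x^\star\gg0$ and $v^\star:=r+Ax^\star\gg0$; its \emph{slopes} are $\kappa_i=v_i^\star/x_i^\star$. A positive equilibrium is \emph{efficient} for $w\gg0$ if it maximizes $U_w(C(x))$ over
\[
\Pol=\{x\ge0\mid r+Ax\ge0\}\subset\Eq.
\]
\end{definition}

Any path which respects positive safety levels is conserving.

The function $U_w\circ C$ is concave on $\Pol$, so efficient equilibria are found by convex optimization. At a positive equilibrium, its $j$-th partial derivative is $w_j^2/\lambda_j+(A^\top\lambda)_j$, where $\lambda_i=w_i/\sqrt{\kappa_i}$. Hence \emph{$x^\star$ is efficient for $w$ if and only if this $\lambda$ solves~\eqref{eq:scaling}}. In that case, \eqref{eq:identity} applied to the constant path in the mean environment gives
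\begin{equation}
\lambda\cdot r=U_w\big(C(x^\star)\big).
\label{eq:value}
\end{equation}

\begin{theorem}
\label{th:persist}
Let $x^\star$ be a positive equilibrium, with slopes $\kappa$. Assume one of the following:
\begin{itemize}
\item[(a)] there is a positive diagonal matrix $D$ such that $y\cdot DAy\le0$ for all $y\in\RR^N$;
\item[(b)] $A$ is self-limiting, in each column of $A$ the off-diagonal entries are all $\ge0$ or all $\le0$, and $x^\star$ is efficient for some $w\gg0$;
\item[(c)] $A$ is self-limiting and, for some $w\gg0$, $x^\star$ is the only maximizer of $U_w\circ C$ over $\Eq$.
\end{itemize}
Then the rule~\eqref{eq:rule} generates a path from every initial state, with the following properties.
\begin{enumerate}
\item In every trendless scenario, the path is conserving, and
\[
\av{x}_T\to x^\star,\qquad
\av{\sqrt{c_i}}_T^{\,2}\to C_i(x^\star),\qquad
\lim_{b\to0}\limsup_{T\to\infty}\av{\mathbf 1_{\{\min_ix_i<b\}}}_T=0.
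\]
\item Fix the initial state and a nondecreasing $\rho:\RR_+\to\RR_+$ with $\rho(L)=o(L)$ as $L\to\infty$. There are constants $b>0$ and $\Gamma$ such that, in every scenario satisfying $|Z(t)-Z(s)|\le\rho(t-s)$ for all $s\le t$,
\[
x_i(t)\ge b,\qquad c_i(t)\ge\kappa_ib^2,\qquad
\frac1L\int_t^{t+L}c_i\,ds\ge C_i(x^\star)-\Gamma\,\frac{1+\rho(L)}L
\]
for all $i$, all $t\ge0$ and all $L>0$.
\item If $x^\star$ is efficient for $w$, then in every trendless scenario the rule is optimal among conserving paths: each of them satisfies $\limsup_T\av{U_w(c)}_T\le U_w(C(x^\star))$.
\end{enumerate}
\end{theorem}

Item~2 is a robust viability statement. Its floors hold at all times and for all scenarios of the class, and average catches over every long window are nearly at least the equilibrium ones. The class contains seasonal scenarios, but not Brownian ones. By item~3, no conserving path improves one long-run root-mean yield while maintaining the others.

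Condition~(a) holds for food chains of any length with $a_{ii}\le0$. Condition~(b) says that no species both helps and harms other species. It covers all competitive communities with $a_{ii}<0$, however strong the competition and however complex their unharvested dynamics. Here it is the efficiency of the slopes that stabilizes the community. Condition~(c) says that extinction does not pay, and puts no restriction on signs.

Some condition is needed. Take
\[
A=\begin{pmatrix}-1&-5&0\\-5&-1&0\\5&5&-1\end{pmatrix},\qquad r=(7,7,-8).
\]
Then $A$ is self-limiting and $x^\star=(1,1,1)$ is efficient, with $w=\lambda=\kappa=(1,1,1)$. Under the rule, and with $Z=0$, species $1$ and $2$ form a bistable competitive pair. One of them is lost unless $x_1(0)=x_2(0)$.

\subsection{The exponent one half is critical}

The power means $\av{c_i^p}_T^{1/p}$ measure yields with an aversion to variability which decreases with $p$. Call a scenario \emph{lasting} if, for some $\tau>0$,
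\[
\liminf_{T\to\infty}\frac1T\int_0^T\min\{1,|Z(t+\tau)-Z(t)|\}\,dt>0.
\]
A Brownian motion with nonzero covariance is almost surely lasting.

\begin{theorem}
\label{th:critical}
Let $x^\star$ be an efficient equilibrium satisfying one of the conditions (a), (b), (c) of Theorem~\ref{th:persist}. Let the scenario be trendless and lasting.
\begin{enumerate}
\item If $p>1/2$, the rule~\eqref{eq:rule} gives $\liminf_T\av{c_i^p}_T^{1/p}\ge C_i(x^\star)$ for all $i$, and
\[
\liminf_T\sum_i\av{c_i^p}_T^{1/p}>\sum_iC_i(x^\star).
\]
\item If $0<p<1/2$, no conserving path satisfies $\liminf_T\av{c_i^p}_T^{1/p}\ge C_i(x^\star)$ for all $i$. In particular, no conserving path has $c(t)\ge C(x^\star)$ at all times.
\end{enumerate}
\end{theorem}

The square root is also sharp without noise. For a periodic path with $Z=0$, the averages over a period satisfy $\av v=r+A\av x$. The Cauchy--Schwarz inequality then gives $\av{\sqrt{c_i}}^2\le C_i(\av x)$. So the root-mean of a periodic catch record can always be obtained at equilibrium. Nothing larger can be inferred from the record alone.

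\begin{proposition}
\label{pr:record}
Let $h$ be a smooth, positive, periodic function, and let $\delta>0$. There is a self-limiting food web of three species which, with $Z=0$, has a periodic path with $c_3(t)\ge h(t)$ for all $t$, although $C_3(x)\le(1+\delta)\av{\sqrt h}^2$ for all $x\in\Eq$.
\end{proposition}

Taking $h$ sharply peaked, we see that for any $p>1/2$, and in particular for the average catch, periodic harvesting can exceed the MSY of a species by an arbitrarily large factor.

\section{Numerical application to the hake--anchovy couple}
\label{sec:peru}

\citet{EVY} fit a discrete-time Lotka--Volterra model to Peruvian data for 1971--1981, with anchovy (species~$1$) as prey and hake (species~$2$) as predator. We use the continuous-time model which has the same equilibria:
\[
r=(r_1,-m),\qquad A=\begin{pmatrix}-a&-\alpha\\ \beta&0\end{pmatrix}.
\]
In tonnes and years, $r_1=1.25$, $m=0.055$, $a=3.353\times10^{-8}$, $\alpha=1.220\times10^{-6}$ and $\beta=4.845\times10^{-8}$.

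\subsection{Efficient slopes for a predator--prey system}

Hake has no self-regulation, so $A$ is not self-limiting. However, condition~(a) holds with $D=\diag(\beta,\alpha)$, and Theorems~\ref{th:persist} and~\ref{th:critical} apply.

System~\eqref{eq:scaling} reads $\lambda_1\kappa_1=a\lambda_1-\beta\lambda_2$ and $\lambda_2\kappa_2=\alpha\lambda_1$. As the weights vary, the slopes therefore describe the curve
\[
(a-\kappa_1)\,\kappa_2=\alpha\beta,\qquad 0<\kappa_1<a,
\]
which involves neither $r_1$ nor $m$. With $\theta=\kappa_1/a$, the efficient equilibria are
\[
x_1^\star=\frac{r_1}{2a}+(1-\theta)\frac m{2\beta},\qquad
x_2^\star=(1-\theta)\,\frac a\alpha\Big(x_1^\star-\frac m\beta\Big).
\]

\subsection{Long-run yields}

The following values are obtained from every initial state and in every trendless scenario. They hold, for instance, when El Ni\~no events perturb the growth rates in an ergodic way around the mean $r$.

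\begin{center}
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{mean biomass ($10^3$ t)}&\multicolumn{2}{c}{root-mean yield ($10^3$ t per year)}\\
$\theta$&anchovy&hake&anchovy&hake\\ \hline
0.45&18,950&269&5,420&233\\
0.50&18,930&244&6,000&211\\
0.55&18,900&220&6,590&189
\end{tabular}
\end{center}

For comparison, the EVY of \citet{EVY} are 5,399,000~t of anchovy and 56,800~t of hake, with safety levels of 7,000,000~t and 200,000~t. The two sets of figures answer different questions. The EVY are floors, valid from the first year, in a deterministic model. Ours are long-run means under uncertainty, and biomasses may at times fall below the safety levels. They illustrate the method and are not management advice.

\section{Conclusion}
\label{sec:conclusion}

For self-limiting Lotka--Volterra models with square-root benefit, the harvesting problem has an exact solution in any dimension. In trendless scenarios, its long-run value is given by an equilibrium computation. The ecosystem enters through the choice of the slopes, after which each stock can be managed separately and without forecasts. Under the conditions of Theorem~\ref{th:persist}, such rules also preserve every species.

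These results have limits. The interaction matrix is known and constant, and each current biomass is observed exactly. Efforts are selective, costless and unbounded. With a common gear or a capped fleet, our upper bounds still hold, but they need not be attained. The floors of Theorem~\ref{th:persist} are not explicit, and we do not determine the largest catches that can be guaranteed at every instant. For exponents other than one half, we compare with equilibrium but do not find the optimal policy.

Finally, we have worked in continuous time. Identity~\eqref{eq:identity} also holds, with sums in place of integrals, for the discrete-time growth factors $\exp\big((r+Ax-v)_i+Z_i(t+1)-Z_i(t)\big)$. Age structure and saturating predation would require other ideas.

\appendix

\section{Self-limiting models and trendless scenarios}
\label{app:tools}

\subsection{Self-limiting matrices}

The matrix $A$ is self-limiting when $-A$ is strictly semimonotone. The next lemma is essentially classical for such matrices \citep{CPS}; we include a short proof.

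\begin{lemma}
\label{lem:scaling}
Let $A$ be self-limiting. For every $q\gg0$, there is $y\gg0$ such that $-y_i(Ay)_i=q_i$ for all $i$. The principal submatrices of $A$ and the transpose $A^\top$ are self-limiting.
\end{lemma}

\begin{proof}
On the unit simplex, put $\varphi_i(y)=-y_i(Ay)_i/q_i$. The maximum of the $\varphi_j(y)$ is positive, so it is attained at an index in the support of $y$. The closed sets $\{\varphi_i=\max_j\varphi_j\}$ thus satisfy the hypothesis of the Knaster--Kuratowski--Mazurkiewicz lemma, and have a common point. At this point all the $\varphi_i$ are equal and positive, and a multiple of it is the required $y$.

The claim on principal submatrices follows from the definition. Let $\lambda\ge0$ have nonempty support $S$. Applying the first part to the submatrix on $S$, we get $y\ge0$ with support $S$ such that $(Ay)_i<0$ on $S$. Then $y\cdot A^\top\lambda=\lambda\cdot Ay<0$, so $(A^\top\lambda)_i<0$ for some $i\in S$.
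\end{proof}

\subsection{Bounds which do not depend on the efforts}

The following bounds are linear in the oscillation of the scenario, in the spirit of the oscillation inequality for reflected processes \citep{BEK}. From now on, $\Gamma$ denotes constants which may change from line to line.

\begin{lemma}
\label{lem:bounds}
Let $A$ be self-limiting. There is $\Gamma$, depending only on $A$ and $r$, with the following property. For any scenario, any path and any interval $I=[s,s+1]$, put $\omega=\osc(Z,I)$ and $\Omega=1+\omega+\log^+|x(s)|$. Then, for all $i$,
\begin{align}
\sup_I\log^+|x|+\int_I|x|\,dt+\int_I\sqrt{c_i}\,dt&\le\Gamma\Omega,\label{eq:b1}\\
\log|x(s+1)|&\le\Gamma(1+\omega),\label{eq:b2}\\
\sup_Ix_i+\int_Ic_i\,dt&\le x_i(s)\,e^{\Gamma\Omega}.\label{eq:b3}
\end{align}
\end{lemma}

\begin{proof}
\emph{A Lyapunov function.} By Lemma~\ref{lem:scaling}, there are $\gamma>0$ and, for each nonempty set $S$ of species, a probability vector $d^S$ with support $S$, such that
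\[
d_j^S\ge\gamma\quad\text{and}\quad(A^\top d^S)_j\le-\gamma\qquad\text{for }j\in S.
\]
Let $\bar a=\max|a_{ij}|$, so that $\bar a\ge\gamma$. Define
\[
G=2\omega+\log(2N\bar a/\gamma),\qquad b_1=0,\qquad b_{k+1}=b_k+b_k/\gamma+G.
\]
Then $b_N\le\Gamma(1+\omega)$. On $I$, the function $\xi(t)=\log x(t)-Z(t)+Z(s)$ is absolutely continuous, with $\dot\xi=r+Ax-v$ and $|\xi-\log x|\le\omega$. Put
\[
\bar\xi=\max_i\xi_i,\qquad V=\max_{S\ne\emptyset}\big(d^S\cdot\xi+b_{|S|}\big),
\]
so that $\bar\xi\le V\le\bar\xi+b_N$.

At a given time, let $S$ attain the maximum, and let $k=|S|$. From $V\ge\bar\xi$ we get $\sum_jd_j^S(\bar\xi-\xi_j)\le b_k$, hence $\bar\xi-\xi_j\le b_k/\gamma$ for $j\in S$. For $l\notin S$ and $S'=S\cup\{l\}$, we have $d^{S'}\cdot\xi+b_{k+1}\le V\le\bar\xi+b_k$. Therefore
\[
b_{k+1}-b_k\le\sum_jd_j^{S'}(\bar\xi-\xi_j)\le b_k/\gamma+\bar\xi-\xi_l.
\]
Thus $\bar\xi-\xi_l\ge G$, and $x_l\le e^{2\omega-G}|x|=\gamma|x|/(2N\bar a)$. In particular, the largest coordinate of $x$ has its index in $S$. It follows that $d^S\cdot Ax\le-\gamma|x|+\gamma|x|/2$. Almost everywhere, $\dot V=d^S\cdot\dot\xi$ for a maximizing $S$. Since $v\ge0$, we obtain
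\begin{equation}
\dot V\le|r|-\tfrac\gamma2|x|,\qquad e^{V-b_N-\omega}\le|x|\le e^{V+\omega}.
\label{eq:lyap}
\end{equation}

\emph{Biomasses.} By~\eqref{eq:lyap}, $V\le V(s)+|r|$ on $I$, which bounds the first term of~\eqref{eq:b1}. We have $|x|\le1$ wherever $V+\omega\le0$. Integrating the derivative of $(V+\omega)^+$ therefore gives
\[
\tfrac\gamma2\int_I|x|\,dt\le\tfrac\gamma2+|r|+(V(s)+\omega)^+,
\]
which bounds the second term. The function $u(t)=V(t)-b_N-\omega-|r|(t-s)$ satisfies $\dot u\le-\frac\gamma2e^u$. Hence $e^{-u(s+1)}\ge\gamma/2$, and \eqref{eq:b2} follows.

\emph{Catches.} Put $\Theta(t)=\int_s^tv_i$. By~\eqref{eq:model} and the bound on $\int_I|x|$,
\[
x_i(t)\le x_i(s)\,e^{\Gamma\Omega-\Theta(t)}\qquad\text{on }I.
\]
As $\int_Iv_ie^{-\Theta}dt\le1$, this gives~\eqref{eq:b3}. Since $x_i(s)\le e^\Omega$, it also gives
\[
\int_Iv_i\min\{1,x_i\}\,dt\le\int_0^\infty\min\{1,e^{(\Gamma+1)\Omega-\Theta}\}\,d\Theta=(\Gamma+1)\Omega+1.
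\]
The inequality $2\sqrt{c_i}\le v_i\min\{1,x_i\}+\max\{1,x_i\}$ now bounds the third term of~\eqref{eq:b1}.
\end{proof}

\paragraph{Existence of paths.} Let $A$ be self-limiting, and let each effort be a nonnegative constant or be given by~\eqref{eq:rule}. Then $\log x-Z$ solves a differential equation which is measurable in time and locally Lipschitz in the state, uniformly on bounded time intervals. The proof above bounds $x$ on any bounded interval on which the solution exists. The derivative of $\log x-Z$ is then bounded there too. So there is exactly one path from each initial state, defined for all times.

\subsection{Ergodic scenarios}

\begin{lemma}
\label{lem:ergodic}
Let $Z$ be a random scenario whose pieces $(Z(k+t)-Z(k))_{t\in[0,1]}$, $k=0,1,\dots$, form a stationary ergodic sequence. If $\mathbb E\osc(Z,[0,1])<\infty$ and $\mathbb EZ(1)=0$, then $Z$ is almost surely trendless.
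\end{lemma}

\begin{proof}
Let $\omega_k=\osc(Z,[k,k+1])$. Apply Birkhoff's theorem to $\omega_k\mathbf 1_{\{\omega_k>m\}}$ for each integer $m$. It shows that, almost surely, any $o(T)$ of the numbers $\omega_0,\dots,\omega_{T-1}$ have sum $o(T)$.

Fix an integer $L$, and consider the blocks $[k,k+L]\subset[0,T]$ with $k$ in one residue class modulo $L$. For at least one class, the norms of the increments of $Z$ over these blocks have sum at most
\[
\frac1L\sum_{k<T}|Z(k+L)-Z(k)|=T\Big(\frac{\mathbb E|Z(L)|}L+o(1)\Big).
\]
The oscillation over an interval $I$ with integer endpoints is at most the sum of these norms over the blocks inside $I$, plus at most $2L$ of the $\omega_k$ with $[k,k+1]\subset I$. So $o(T)$ non-overlapping such intervals carry a total oscillation of at most $T\,\mathbb E|Z(L)|/L+o(T)$. Finally, $\mathbb E|Z(L)|/L\to0$ by the ergodic theorem in $L^1$.
\end{proof}

\section{Optimal and viable control of Lotka--Volterra models}
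\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:identity}}

By~\eqref{eq:scaling}, $(A^\top\lambda)_i=-\lambda_i\kappa_i$. Multiplying~\eqref{eq:model} by $\lambda_i$ and summing, we get
\[
\sum_i\lambda_i\log\frac{x_i(T)}{x_i(0)}=\lambda\cdot\big(rT+Z(T)\big)-\sum_i\lambda_i\int_0^T(\kappa_ix_i+v_i)\,dt.
\]
Moreover $U_w(c)=\sum_i2\lambda_i\sqrt{\kappa_ix_iv_i}$. Adding its integral gives~\eqref{eq:identity}. If $A$ is self-limiting, Lemma~\ref{lem:scaling} applied to $A^\top$ solves~\eqref{eq:scaling}. The rule generates one path, as shown after Lemma~\ref{lem:bounds}, and on this path the last term of~\eqref{eq:identity} vanishes. \qed

\subsection{Decomposition of time averages into equilibria}

To obtain uniform statements, we let the scenario vary with the horizon. Consider scenarios $Z^n$ and integers $T_n\to\infty$. Call the sequence $(Z^n,T_n)$ \emph{trendless} if any $o(T_n)$ non-overlapping subintervals of $[0,T_n]$ with integer endpoints carry a total oscillation $o(T_n)$ of $Z^n$. This property passes to subsequences. Write $\mathcal N=\{1,\dots,N\}$.

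\begin{proposition}
\label{pr:decomp}
Let $A$ be self-limiting and $(Z^n,T_n)$ trendless. Let $(x^n,v^n)$ be paths in these scenarios, with $|x^n(0)|$ bounded, and let $\ell_n\to\infty$. There are weights $p_S\ge0$, $S\subset\mathcal N$, with sum one, and, for $p_S>0$, equilibria $x^S\in\Eq$ vanishing outside $S$, such that along a subsequence:
\begin{itemize}
\item[(i)] $\av{x^n}_{T_n}\to\sum_Sp_Sx^S$, and $\limsup_n\av{\sqrt{c_i^n}}_{T_n}\le\sum_Sp_S\sqrt{C_i(x^S)}$ for all $i$;
\item[(ii)] the proportion of integers $k<T_n$ with $\min_i\log x_i^n(k)\ge-\ell_n$ is at least $p_{\mathcal N}-o(1)$;
\item[(iii)] if all the efforts are zero, then $(r+Ax^S)_i=0$ for $i\in S$.
\end{itemize}
\end{proposition}

\begin{proof}
We may decrease $\ell_n$, so we assume $\ell_n\le\sqrt{T_n}$. We omit the index $n$. A \emph{window} is an interval $[k,k+1]$ with $k$ an integer, $0\le k<T$. Let $\omega_k$ and $\Omega_k$ be the quantities of Lemma~\ref{lem:bounds} for this window.

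\emph{Step 1: few windows contribute little.} By~\eqref{eq:b2}, $\Omega_k\le\Gamma(1+\omega_{k-1}+\omega_k)$ for $k\ge1$. Also $\Omega_0=O(1)+\omega_0$. Since the sequence is trendless,
\begin{equation}
\sum_{k\in J}\Omega_k=o(T)\quad\text{for any sets $J$ of $o(T)$ windows.}
\label{eq:ui}
\end{equation}
By~\eqref{eq:b1}, such windows contribute $o(T)$ to the integrals of $x_i$ and $\sqrt{c_i}$. We also have
\begin{equation}
\sum_{k<T}\Omega_k=O(T).
\label{eq:total}
\end{equation}
Indeed, suppose this sum were $HT$ with $H\to\infty$ along a subsequence. Its $\lceil T/H\rceil$ largest terms would add up to at least $T$, against~\eqref{eq:ui}.

\emph{Step 2: a level which is rarely crossed.} For $R>0$, let $\nu(R)$ be the number of couples $(i,k)$, $k<T$, with
\[
\log x_i(k)<-R\le\log x_i(k+1).
\]
By~\eqref{eq:b3}, $\log x_i(k+1)-\log x_i(k)\le\Gamma\Omega_k$. So \eqref{eq:total} gives $\int_0^\infty\nu(R)\,dR=O(T)$. Since $\int_{\sqrt\ell}^{\ell}dR/R=\frac12\log\ell\to\infty$, we can choose $R\in[\sqrt\ell,\ell]$ with $R\,\nu(R)=o(T)$.

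Put $S_k=\{i\mid\log x_i(k)\ge-R\}$. For each species, upward and downward crossings alternate. Hence the number $m$ of windows with $S_k\ne S_{k+1}$ is at most $2\nu(R)+N$. As $R\le\sqrt T$,
\begin{equation}
(m+1)R=o(T).
\label{eq:few}
\end{equation}
Let $J_S$ be the union of the windows with $S_k=S_{k+1}=S$. It consists of at most $m+1$ intervals with integer endpoints. Along a subsequence, its length divided by $T$ has a limit $p_S$. These limits add up to one, because $m=o(T)$. Since $R\le\ell$, item~(ii) follows.

\emph{Step 3: the species in $S$ are balanced on $J_S$.} Let $i\in S$, and let $[k,k']$ be one of the intervals of $J_S$. At both ends, $\log x_i$ is at least $-R$ and, by~\eqref{eq:b1}, at most $\Gamma(\Omega_k+\Omega_{k'-1})$. By~\eqref{eq:ui} and~\eqref{eq:few}, the absolute increments of $\log x_i$ over these intervals have sum $o(T)$. The same holds for $Z_i$, as the sequence is trendless. Therefore \eqref{eq:model} gives
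\begin{equation}
\int_{J_S}(r+Ax-v)_i\,dt=o(T),\qquad i\in S.
\label{eq:balance}
\end{equation}

\emph{Step 4: the other species are negligible on $J_S$.} Let $i\notin S$. At the start of each window of $J_S$, we have $x_i(k)<e^{-R}$. If $\Gamma\Omega_k\le R/2$, then \eqref{eq:b3} bounds the integrals of $x_i$ and $c_i$ over the window by $e^{-R/2}$, and hence that of $\sqrt{c_i}$ by $e^{-R/4}$. By~\eqref{eq:total}, there are only $O(T/R)=o(T)$ other windows. By Step~1,
\begin{equation}
\int_{J_S}(x_i+\sqrt{c_i})\,dt=o(T),\qquad i\notin S.
\label{eq:absent}
\end{equation}

\emph{Step 5: passage to the limit.} Let $p_S>0$. By~\eqref{eq:b1} and~\eqref{eq:total}, the average of $x$ over $J_S$ is bounded. Along a further subsequence it has a limit $x^S$, which vanishes outside $S$ by~\eqref{eq:absent}. For $i\in S$, \eqref{eq:balance} shows that the average of $v_i$ over $J_S$ tends to $(r+Ax^S)_i$. This number is thus nonnegative, so $x^S\in\Eq$; item~(iii) follows as well.

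The upper limit of the average of $\sqrt{c_i}$ over $J_S$ is at most $\sqrt{C_i(x^S)}$. For $i\in S$ this is the Cauchy--Schwarz inequality, and for $i\notin S$ it is~\eqref{eq:absent}. Only $o(T)$ windows lie outside the sets $J_S$ with $p_S>0$, so Step~1 gives~(i).
\end{proof}

For a single path in a trendless scenario, \eqref{eq:ui} gives $\Omega_k=o(k)$. Hence $\log^+|x(T)|=o(T)$, and limits of $\av x_T$ and $\av{\sqrt{c_i}}_T$ may be studied along integer horizons.

\subsection{Proof of Theorem~\ref{th:main}}

Apply Proposition~\ref{pr:decomp} along horizons which realize the upper limit of $\av{U_w(c)}_T$. This upper limit is at most $\sum_Sp_SU_w(C(x^S))\le U^\star$, which proves item~1. The proposition also shows that $\av x_T$ is bounded as $T\to\infty$, with all its limit points in the convex hull of $\Eq$.

We turn to item~2. Let $S$ be the support of $x^\star$. If $S$ is empty, then $U^\star=0$ and item~1 suffices. Otherwise, Lemma~\ref{lem:scaling} gives $y\ge0$ with support $S$ and $(Ay)_i<0$ on $S$. For small $\varepsilon>0$, the point $x^\star-\varepsilon y$ lies in $\Eq$. Suppose that $(r+Ax^\star)_i=0$ for some $i\in S$. Moving to $x^\star-\varepsilon y$ would then raise the corresponding terms of $U_w\circ C$ by an amount of order $\sqrt\varepsilon$, and change the others by $O(\varepsilon)$. This contradicts optimality.

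Hence $x^\star$ is a positive equilibrium of the model restricted to $S$. It is efficient there, since the set $\Pol$ of the restricted model lies in $\Eq$. So $\lambda_i=w_i/\sqrt{\kappa_i}$, $i\in S$, solves~\eqref{eq:scaling} for that model, and $\sum_{i\in S}\lambda_ir_i=U^\star$ by~\eqref{eq:value}.

The policy generates a path, as shown after Lemma~\ref{lem:bounds}. For $j\notin S$,
\[
\limsup_T\frac{\log x_j(T)}T=\limsup_T\big(r+A\av x_T\big)_j-v_j<0,
\]
so $\int_0^\infty x_j\,dt<\infty$. The species in $S$ therefore follow the restricted model, in the scenario
\[
Z_i(t)+\sum_{j\notin S}a_{ij}\int_0^tx_j\,ds=o(t).
\]
They are harvested by the rule, so \eqref{eq:identity} gives
\[
\int_0^TU_w(c)\,dt\ge U^\star T-\sum_{i\in S}\lambda_i\log x_i(T)-o(T)\ge U^\star T-o(T).
\]
Together with item~1, this proves item~2. \qed

\subsection{Proof of Theorem~\ref{th:persist}}

Put $M=A-\diag(\kappa)$, so that $r+Mx^\star=0$. Under the rule, the biomasses follow the \emph{unharvested} model with matrix $M$. This matrix is self-limiting. That is clear when $A$ is, and in case~(a) it follows from $y\cdot DMy<0$ for $y\ne0$. So the path exists, and we may apply Lemma~\ref{lem:bounds} and Proposition~\ref{pr:decomp} to $M$ with zero efforts.

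\paragraph{A permanence criterion.} We claim that there is $\pi\gg0$ such that
\begin{equation}
\pi\cdot(r+My)>0\quad\text{whenever } y\ge0,\ y\ne x^\star\text{ and }y_i(r+My)_i=0\text{ for all }i.
\label{eq:jansen}
\end{equation}

In case~(a), take $\pi=Dx^\star$. We have $r+My=M(y-x^\star)$ and $y\cdot D(r+My)=0$. Hence
\[
\pi\cdot(r+My)=-(y-x^\star)\cdot DM(y-x^\star)>0.
\]

In case~(b), efficiency gives $\sum_{i\ne j}\lambda_ia_{ij}=-\lambda_j(a_{jj}+\kappa_j)$. The terms on the left have one sign, and $a_{jj}<0<\kappa_j$. Therefore
\[
\sum_{i\ne j}\lambda_i|a_{ij}|=\lambda_j|a_{jj}+\kappa_j|<\lambda_j|a_{jj}-\kappa_j|.
\]
Let $H$ have diagonal entries $|a_{jj}-\kappa_j|$ and off-diagonal entries $-|a_{ij}|$. We have just shown that $H^\top\lambda\gg0$. A matrix with nonpositive off-diagonal entries and this property is a nonsingular M-matrix, and there is then a positive diagonal $D$ such that $DH+H^\top D$ is positive definite \citep[Chapter~6, Theorem~2.3]{BP}. For $y\ne0$ and $\hat y_i=|y_i|$, we get $y\cdot DMy\le-\hat y\cdot DH\hat y<0$. We conclude as in case~(a).

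In case~(c), $x^\star$ is efficient, and we take $\pi=\lambda$. A point $y$ as in~\eqref{eq:jansen} lies in $\Eq$, with $C_i(y)=\kappa_iy_i^2$. Since $(M^\top\lambda)_i=-2\lambda_i\kappa_i$, \eqref{eq:value} gives
\[
\lambda\cdot(r+My)=\lambda\cdot r-2\sum_i\lambda_i\kappa_iy_i=U_w(C(x^\star))-U_w(C(y))>0.
\]

This proves~\eqref{eq:jansen}. It implies that $M$ is invertible, since otherwise $r+My$ would vanish at other positive points near $x^\star$.

Put $P(t)=\pi\cdot\log x(t)$. In the setting of Proposition~\ref{pr:decomp}, \eqref{eq:model} and item~(i) give
\begin{equation}
\frac{P^n(T_n)-P^n(0)}{T_n}\to\sum_Sp_S\;\pi\cdot(r+Mx^S).
\label{eq:drift}
\end{equation}
By~(iii) and~\eqref{eq:jansen}, each term with $p_S>0$ is positive, unless $x^S=x^\star$. In that case the term is zero and $S=\mathcal N$.

\paragraph{Item 1.} For a fixed path, the limit in~\eqref{eq:drift} is at most zero, because $\log^+|x(T)|=o(T)$. So every decomposition given by Proposition~\ref{pr:decomp} has $p_{\mathcal N}=1$ and $x^{\mathcal N}=x^\star$. Hence $\av x_T\to x^\star$, and $\frac1T\log x(T)\to r+Mx^\star=0$. The root-mean yields converge to $C_i(x^\star)$, since $\sqrt{c_i}=\sqrt{\kappa_i}\,x_i$.

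Suppose that the last assertion of item~1 fails. Then there are $b_n\to0$ and integers $T_n\to\infty$ such that $\min_ix_i<b_n$ on a fraction of $[0,T_n]$ bounded away from zero. Take $\ell_n=\frac12\log(1/b_n)$. By~(ii), along a subsequence, all but $o(T_n)$ windows start with $\min_i\log x_i\ge-\ell_n$. Within the window $[k,k+1]$, each $\log x_i$ falls by at most $\Gamma\Omega_k$, by~\eqref{eq:model} and~\eqref{eq:b1}. By~\eqref{eq:total}, only $o(T_n)$ windows have $\Gamma\Omega_k>\ell_n$. So $\min_ix_i\ge e^{-2\ell_n}=b_n$ outside $o(T_n)$ windows, a contradiction.

\paragraph{Item 2.} The class of scenarios is invariant under time shifts. For each $\varepsilon>0$, we have $\rho(L)\le\varepsilon L+\Gamma_\varepsilon$, so every sequence $(Z^n,T_n)$ from the class is trendless. By~\eqref{eq:b2}, there is $X$, independent of the scenario and of the initial state, such that $|x(t)|\le X$ for $t\ge1$. If $|x(0)|\le X$, then \eqref{eq:b1} bounds $x$ on $[0,1]$ too, and so
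\begin{equation}
|\log x(t)-\log x(s)|\le\Gamma(1+|t-s|)\qquad\text{for all }s,t\ge0.
\label{eq:lip}
\end{equation}

We claim that there is an integer $n$ such that, for all scenarios of the class,
\[
|x(0)|\le X\ \text{ and }\ P(0)\le-n^2\quad\Longrightarrow\quad P(n)\ge P(0).
\]
If not, choose a counterexample for each $n$. In it, some species has $\log x_i(0)\le-n^2/\sum_j\pi_j$. By~\eqref{eq:lip}, this species has $\log x_i<-n$ throughout $[0,n]$ when $n$ is large. Apply Proposition~\ref{pr:decomp} with $T_n=\ell_n=n$. Item~(ii) gives $p_{\mathcal N}=0$, so the limit in~\eqref{eq:drift} is positive. This contradicts $P^n(n)<P^n(0)$, and proves the claim.

Apply the claim from the times $1,1+n,1+2n,\dots$ By induction and~\eqref{eq:lip},
\[
P(t)\ge\min\{P(1),-n^2\}-\Gamma(1+n)\qquad\text{for all }t\ge1.
\]
On $[0,1]$, \eqref{eq:model} and~\eqref{eq:b1} bound $|\log x|$ in terms of the initial state and $\rho(1)$. As $\pi\gg0$ and the biomasses are bounded above, $|\log x(t)|$ is bounded for all $t\ge0$, uniformly over the class. This gives the floors $b$ and $\kappa_ib^2$.

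Finally, let $\bar x$ be the average of $x$ over $[t,t+L]$. By~\eqref{eq:model},
\[
L\,M(\bar x-x^\star)=\log x(t+L)-\log x(t)-Z(t+L)+Z(t).
\]
So $|\bar x-x^\star|\le\Gamma(1+\rho(L))/L$. The average of $c_i=\kappa_ix_i^2$ is at least $\kappa_i\bar x_i^2\ge C_i(x^\star)-2\kappa_ix_i^\star|\bar x-x^\star|$.

\paragraph{Item 3.} For a conserving path, \eqref{eq:identity} and~\eqref{eq:value} give
\begin{equation}
\av{U_w(c)}_T+\sum_i\lambda_i\av{(\sqrt{v_i}-\sqrt{\kappa_ix_i})^2}_T\le U_w\big(C(x^\star)\big)+o(1).
\label{eq:loss}
\end{equation}
By item~1, the rule attains this bound. \qed

\subsection{Proof of Theorem~\ref{th:critical}}

We use two remarks. First, no path in a lasting scenario satisfies
\begin{equation}
\av{|x-x^\star|+|v-v^\star|}_{T_n}\to0
\label{eq:still}
\end{equation}
along a sequence $T_n\to\infty$. Indeed,
\[
Z(t+\tau)-Z(t)=\log x(t+\tau)-\log x(t)-\int_t^{t+\tau}\big(A(x-x^\star)-(v-v^\star)\big)\,ds.
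\]
Under~\eqref{eq:still}, the average of $\min\{1,|\log x-\log x^\star|\}$ over $[0,T_n]$ tends to zero, and so does the average over $[0,T_n-\tau]$ of the norm of the integral. The scenario would not be lasting.

Second, for $q>0$ with $q\ne1$, put $\varphi(y)=|y^q-1-q(y-1)|$. This function is convex on $\RR_+$ and vanishes only at $1$. Hence $|y-1|\le\varepsilon+\Gamma_\varepsilon\varphi(y)$ for each $\varepsilon>0$, and $\av{\varphi(y)}\to0$ implies $\av{|y-1|}\to0$. We use this with $q=2p$ and $y_i=\sqrt{c_i/C_i(x^\star)}$.

\emph{Item 1.} Under the rule, $y_i=x_i/x_i^\star=v_i/v_i^\star$ and $\av{y_i}_T\to1$. Jensen's inequality gives the first assertion. If the second fails, then $\av{y_i^q}_{T_n}\to1$ for all $i$ along some sequence $T_n\to\infty$. Then $\av{\varphi(y_i)}_{T_n}\to0$, which gives~\eqref{eq:still}, a contradiction.

\emph{Item 2.} Suppose that such a path exists, so that $\liminf_T\av{y_i^q}_T\ge1$ for all $i$. As $q<1$,
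\[
q\big(\av{y_i}_T-1\big)=\av{\varphi(y_i)}_T+\av{y_i^q}_T-1\ge\av{\varphi(y_i)}_T-o(1).
\]
Now $U_w(c)-U_w(C(x^\star))$ is a combination of the $y_i-1$ with positive coefficients. So \eqref{eq:loss} forces
\[
\av{|y_i-1|}_T\to0\qquad\text{and}\qquad\av{(\sqrt{v_i}-\sqrt{\kappa_ix_i})^2}_T\to0.
\]
We have $v_i+\kappa_ix_i=(\sqrt{v_i}-\sqrt{\kappa_ix_i})^2+2v_i^\star y_i$, hence $\av{|v_i+\kappa_ix_i-2v_i^\star|}_T\to0$. The Cauchy--Schwarz inequality then gives $\av{|v_i-\kappa_ix_i|}_T\to0$. These two limits imply~\eqref{eq:still}, a contradiction. \qed

\subsection{Proof of Proposition~\ref{pr:record}}

After changing the unit of biomass of species~$3$, we may assume that $f=\sqrt h$ has mean one. Choose $\varepsilon>0$ with $(1+3\varepsilon/2)^2\le1+\delta$. For $\eta>0$ small and $\Lambda$ large, define $g=r+Ax$ by
\begin{align*}
g_1&=1+\eta(2+3\varepsilon)-\varepsilon\eta x_1-x_2-\eta x_3,\\
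g_2&=-1+\Lambda x_1-x_2-x_3,\\
g_3&=(x_2-1)/\eta+\varepsilon x_1-\varepsilon x_3.
\end{align*}
Species~$2$ eats species~$1$, and species~$3$ eats both. The matrix is self-limiting, since $a_{ii}<0$ and $a_{ij}\le0$ for $j>i$.

Consider an equilibrium with $x_3>0$. From $g_3\ge0$ we get $x_1>0$ or $x_2>0$, and in the second case $g_2\ge0$ forces $x_1>0$ too. Thus $g_1\ge0$, which implies $g_3+x_3\le2+3\varepsilon$. Hence $C_3=x_3g_3\le(1+3\varepsilon/2)^2\le1+\delta$.

Now put
\[
x_3=f,\qquad x_2=1+\eta\big((1+\varepsilon)f+\dot f/f\big),\qquad
\log x_1(t)=\int_0^t\big(1+\eta(2+\varepsilon)-x_2-\eta f\big)\,ds.
\]
The integrand has mean zero and is $O(\eta)$. So $x$ is periodic and, for $\eta$ small, $x_1$ and $x_2$ stay in $[1/2,2]$. The efforts which produce this trajectory are $v_i=g_i-\dot x_i/x_i$. We find $v_1=\varepsilon\eta(2-x_1)\ge0$ and $v_3=f+\varepsilon x_1$, while $v_2\ge0$ for $\Lambda$ large. This is therefore a path, and $c_3\ge f^2=h$. \qed

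\end{document}
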